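# Policy Prediction Leads Delay-Driven Learners to Equilibrium in Every Strictly Feasible FIFO Fluid Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Packet routing is a standard test of multi-agent learning, but its payoffs are produced by queues, which remember past actions and reshape the traffic passing through them. We prove that gradient learning with policy prediction converges in the deterministic fluid model of first-in-first-out (FIFO) networks. Each agent splits a constant demand among its routes, using only a common clock and the measured end-to-end delay of each of those routes. We give one fixed schedule of learning rates and prediction lengths that works on every network whose demands fit strictly within its capacities. From any initial backlog and strategies, the strategies and queues converge to an exact Wardrop equilibrium. Convergence is eventually faster than any inverse polynomial, although the transient can be very long. We also give a three-agent network whose unique equilibrium, even with instantaneous feedback, is unstable under plain gradient learning for every common learning-rate schedule.

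## Introduction

Since Q-routing (Boyan and Littman 1994), routing and task allocation have been leading applications of multi-agent learning. Each agent sends work along several routes, observes how long it takes, and shifts toward the quicker routes. The basic question is whether such agents keep the queues bounded and reach an equilibrium.

Convergence results for repeated games do not answer it. Zhang and Lesser (2010) added a forecast of the opponent's strategy to the gradient ascent of Singh, Kearns, and Mansour (2000). They showed convergence in two-player, two-action games, even if only one player predicts. Related results cover larger static games (Shamma and Arslan 2005; Song, Wang, and Zhang 2019; Jeng and Martins 2026). For queueing networks, Zhang and Lesser had only experiments. The obstacle is that delay is not a function of the current strategies. Each queue distorts the traffic reaching the next one, and feedback grows older as congestion grows. Time-varying routes can even destabilize FIFO networks at arbitrarily low load (Bhattacharjee, Goel, and Lotker 2005).

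Existing guarantees for networks need further assumptions. The closest work is by Paganini and Mallada (2009), who found that gradient routing can oscillate against queue-like prices and stabilized it by anticipation. In their model, a change of rates reaches all links at once, unaltered by upstream queues. Kelly and Voice (2005) allow propagation delays and obtain local stability. Como et al. (2013) reach a neighborhood of equilibrium for one origin-destination pair. Back-pressure (Tassiulas and Ephremides 1992) controls the order of service. In a different, single-hop model, no-regret learners need twice the necessary capacity (Gaitonde and Tardos 2020).

In the fluid model used here (Vickrey 1969), convergence to a steady state is known for one origin-destination pair and users who know the future (Cominetti, Correa, and Olver 2022; Olver, Sering, and Vargas Koch 2026). Users who respond to current queues can cycle forever (Graf, Harks, and Sering 2020). For users who predict from the past, Graf et al. (2021) prove existence of the resulting flows, but not convergence.

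This paper starts from the one-sided theorem of Zhang and Lesser. A queue behaves much like an opponent that follows its gradient without predicting, so prediction by the routers alone might suffice. We prove that it does. One rule, containing no information about the network, converges globally in every strictly feasible FIFO fluid network (Theorem 1). The agents choose whole routes, share a clock, and observe the delay on each of their own routes. To our knowledge, this is the first global convergence theorem for learning from end-to-end delays in general multi-commodity FIFO networks.

With parameters suited to the network, convergence is exponential (Theorem 2). The prediction length behaves differently than in two-action games, where every sufficiently short prediction works. In one network with instantaneous feedback, the equilibrium is unstable at learning rate $\eta$ unless the prediction length exceeds $\eta^{-1/2}$ (Theorem 3).

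We first describe the model and the algorithm, then prove convergence, and finally examine short predictions.

## Notation

- $|\cdot|$ is the Euclidean norm, $\Pi_S$ is the projection onto a closed convex set $S$, and $a^+=\max(a,0)$.
- A dot denotes a time derivative. Statements about derivatives hold almost everywhere.
- $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the network, including its demands and acknowledgement times. They never depend on the initial state or the learning parameters.

## Gradient Routing

### Queueing Networks

A network has finitely many links and agents. Link $e$ has capacity $\mu_e>0$ and transit time $\tau_e>0$. Agent $i$ has demand $\lambda_i>0$ and finitely many routes. A route $r=(e_1,\dots,e_{|r|})$ is any nonempty sequence of distinct links, such as a path in a graph or a list of servers that a task must visit. Routes of different agents are treated as distinct.

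A strategy of agent $i$ assigns nonnegative rates $x_r$ with sum $\lambda_i$ to its routes. Let $\Delta$ be the set of joint strategies and $A$ the link-route incidence matrix. Let $p=A^\top\tau$ be the vector of route transit times, and put
$$F=\{x\in\Delta:Ax\le\mu\}.$$
The network is *strictly feasible* if some $x^\circ\in\Delta$ satisfies $Ax^\circ<\mu$ in every coordinate. We assume this throughout. If $F$ is empty, no rule keeps the queues bounded, because bounded queues force every limit point of the time-averaged strategy into $F$.

Let $a_e(t)$ be the inflow rate of link $e$, and $w_e(t)\ge0$ its waiting time, that is, its queue length divided by $\mu_e$. Then
$$\dot w_e=\begin{cases}a_e/\mu_e-1,&w_e>0,\\(a_e/\mu_e-1)^+,&w_e=0.\end{cases}\tag{1}$$
Fluid entering $e$ at time $t$ leaves at $T_e(t)=t+\tau_e+w_e(t)$. Fluid sent on route $r$ at time $\theta$ enters its $j$th link at $\ell_{r,j}(\theta)$, where
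$$\ell_{r,1}(\theta)=\theta,\qquad \ell_{r,j+1}=T_{e_j}\circ\ell_{r,j}.$$
The resulting inflow $a_{r,j}(t)\,dt$ is the image of the measure $x_r(\theta)\,d\theta$ under $\ell_{r,j}$.

At time zero, the network may hold any finite amount of fluid anywhere along the routes, provided no link discharges faster than its capacity. The rate $a_e$ is the sum of the $a_{r,j}$ with $e_j=e$, plus the contribution of this initial fluid.

Since no link discharges faster than its capacity, all inflows are bounded. Writing $u_e=\dot T_e=1+\dot w_e$, there is therefore a constant $U\ge\max(1,\sum_i\lambda_i/\min_e\mu_e)$ with $0\le u_e\le U$. Moreover,
$$a_e=\mu_eu_e\ \text{ where }w_e>0,\qquad u_e=1\text{ and }a_e\le\mu_e\ \text{ where }w_e=0.\tag{2}$$

A pair $(x^*,w^*)$ is a *Wardrop equilibrium*, or simply an equilibrium, if:

1. $x^*\in F$, $w^*\ge0$ and $w^*\cdot(\mu-Ax^*)=0$;
2. $x^*$ minimizes $(p+A^\top w^*)\cdot x$ over $\Delta$.

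Thus the queues are stationary, and every agent uses only its quickest routes. Equilibria are the primal-dual optimal pairs of the linear program $\mathrm{OPT}=\min_{x\in F}p\cdot x$ (compare Nesterov and de Palma 2003). They form a nonempty closed set $Z$.

### Learning from Delays

Each agent receives a delay signal $D_r(t)$ for each of its routes. We consider two feedback models.

- **Measured feedback.** $D_r(t)=\ell_{r,|r|+1}(\theta)-\theta$, where $\theta$ is the latest departure time delivered at time $t-\bar\tau_r$. Here $\bar\tau_r\ge0$ is a fixed acknowledgement time. Unused routes are measured by probes of zero mass. Before the first report, $D_r=0$.
- **Instantaneous feedback.** $D(t)=p+A^\top w(t)$.

In *plain gradient routing* with learning rate $\eta$, the velocity $\dot x$ is the projection of $-\eta D$ onto the tangent cone of $\Delta$ at $x$.

If the inflow $a$ were equal to $Ax$, Equation 1 would be projected gradient ascent in $w$ on $p\cdot x+w\cdot(Ax-\mu)$. The agents and the queues would then be playing a zero-sum game. In a real FIFO network $a\ne Ax$, and controlling the difference is the main task of our analysis.

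## Gradient Routing With Policy Prediction

Each agent stores a base strategy and plays a forecast of it. With learning rate $\eta(t)>0$, prediction length $\gamma(t)>0$ and $\beta=\eta\gamma$, the rule is
$$x=\Pi_\Delta[y-\beta D],\qquad \dot y=\frac{x-y}{\gamma},\qquad y(0)\in\Delta.\tag{3}$$
We call it GR-PP. Because $\Delta$ is a product, each agent computes its own coordinates from its own delays. The base strategy $y$ remains in $\Delta$.

Equation 3 gives $x=y+\gamma\dot y$. For constant parameters and interior strategies, $\dot x$ is the tangential component of $-\eta(D+\gamma\dot D)$. This is the update of Zhang and Lesser (2010), with the queues as the opponent. The form (3) needs no derivative measurements. It is related to the proximal point method (Rockafellar 1976), which Lin and Shroff (2006) used for multipath routing.

Trajectories exist and are unique. Indeed, on each interval of length $\min_e\tau_e$, the past determines the measured delays and the traffic passed between links. What remains is a reflected differential equation with Lipschitz coefficients.

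We will show that constant parameters succeed under three conditions.

**Condition 1:** $\eta\gamma^2$ is large.

**Condition 2:** $\eta\gamma$ times the current delays is small.

**Condition 3:** the base strategy is close to $F$.

An arbitrary initial strategy may overload the network. We therefore precede each *steady phase*, in which the parameters are constant, by a *warm-up phase*, in which $\gamma=t$ and $\beta=\kappa/t$ for a small $\kappa$. The agents do not know the thresholds in the three conditions, so they repeat both phases with increasingly conservative parameters.

---

**Algorithm 1: GR-PP with a network-independent schedule**

1. Play $x=y=y(0)$ until time $t_1=1$.
2. For $k=1,2,\dots$, put $t_k'=e^{k^2}t_k$ and $t_{k+1}=(t_k')^{12}$, and run two phases.
   - *Warm-up:* on $[t_k,t_k')$, follow (3) with $\beta=1/(kt)$ and $\gamma=t$.
   - *Steady:* on $[t_k',t_{k+1})$, follow (3) with $\beta=1/(kt_k')$ and $\gamma=k^2t_k'$.

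---

## Analysis of GR-PP

Our main result is the following.

**Theorem 1.** *Let all agents in a strictly feasible network follow Algorithm 1, with measured or instantaneous feedback. For every initial state of the network and every $y(0)\in\Delta$, there is an equilibrium $(x^*,w^*)$ such that, for all sufficiently large $t$,*
$$|x(t)-x^*|+|w(t)-w^*|\le\exp(-t^{1/30}).$$
*In particular, all queues remain bounded.*

Agents with a single route are allowed, so the theorem also covers constant background traffic.

Lemmas 1, 2 and 3 concern the queues alone. Lemma 4 shows that a warm-up establishes Condition 3. Lemmas 5 and 6 show that a steady phase then approaches an equilibrium. Lemma 7 shows that the next warm-up does not undo this progress.

### Dynamics of the Queues

Let $m$ be the largest route length, and put $T(t)=\max_eT_e(t)+\max_r\bar\tau_r$. Let $H$ be the $2m$-fold iterate of $T$, which is continuous and nondecreasing. Define
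$$b(t)=\min\{s\ge0:H(s)\ge t\},\qquad I(t)=[b(t),t].$$
The function $b$ is nondecreasing.

**Lemma 1.** *There is a constant $K\ge1$ such that the following hold for $t\ge t_*:=K(1+|w(0)|)+1$.*

*(a) If $s\in I(t)$, then $t-s\le C(1+|w(s)|)$.*

*(b) We have $H(t)\le Kt$, $b(t)\ge t/K$, and $1+|w(s)|\le Ct$ for $s\le t$. The initial fluid has left by time $t$.*

*(c) If $\ell_{r,j}(\theta)=t$ for some $r,j$, as happens for $\theta=t$, then $\theta\in I(t)$. Moreover, every signal $D_{r'}(\theta)$ has the form $p_{r'}+\sum_{e\in r'}w_e(s_e)$ with all $s_e\in I(t)$.*

*Proof.* Since $w$ is Lipschitz, iterating $T$ gives $H(s)\le s+C(1+|w(s)|)$. This proves (a).

Since $|w(s)|\le|w(0)|+Cs$, we can choose $K$ with $H(s)\le Ks$ for all $s\ge1+|w(0)|$. Then $H(1+|w(0)|)<t_*$, so $b(t)>1+|w(0)|$ and $t\le Kb(t)$. The initial fluid leaves by $H(0)<t_*$. This proves (b).

For (c), we have $T^m(\theta)\ge t>H(0)$, where $T^m$ is the $m$-fold iterate. Hence $\theta\in I(t)$ and $\theta>T^m(0)$, so every route has reported by time $\theta$. Each waiting time in a signal received at $\theta$ was sampled at a time $s_e\le\theta$ with $T^m(s_e)\ge\theta$. Thus $H(s_e)\ge t$. □

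We next follow individual particles. For a route $r$ and departure time $\theta$, put
$$v_j=u_{e_j}(\ell_{r,j}(\theta)),\qquad P_j=v_1\cdots v_j,\qquad P_0=1.$$
The inflows are absolutely continuous, and they vanish where $u_e=0$. Hence, for almost every $\theta$ with respect to $x_r\,d\theta$, each $v_j$ is defined and positive, and $\ell_{r,j}'(\theta)=P_{j-1}$.

Let $f_{r,j}(t)=x_r(\theta)$, where $\ell_{r,j}(\theta)=t$. This $\theta$ is unique except for countably many $t$. A change of variables shows that
$$f_{r,j}\,dt\text{ is the image of }P_{j-1}x_r\,d\theta,\qquad\text{so}\qquad f_{r,j}=P_{j-1}a_{r,j}.\tag{4}$$
Let $f_e$ be the sum of the $f_{r,j}$ with $e_j=e$.

For $z\in\Delta$ and $w\ge0$, define the *capacity residual* $\rho$ by
$$\rho_e=(Az-\mu)_e\ \text{ if }w_e>0,\qquad \rho_e=(Az-\mu)_e^+\ \text{ if }w_e=0.$$
The next lemma says that, after integration over time, FIFO queues still move in the direction of the gradient $Az-\mu$. Its use of logarithms, like that in Lemma 3, is inspired by Bramson's (1996) entropy argument for FIFO networks with fixed routing.

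**Lemma 2.** *Let $t_*\le s\le t$. Let $z(\cdot)\in\Delta$ and $\delta(\cdot)$ be measurable functions on $[s,t]$ such that $|x(\theta)-z(t')|\le\delta(t')$ whenever $\ell_{r,j}(\theta)=t'\in[s,t]$ for some $r,j$. Then*
$$\int_s^t(Az-\mu)\cdot\dot w\ \ge\ c\int_s^t\big(|\dot w|^2+|\rho|^2\big)-C\int_s^t\delta^2-C\int_{I(s)}|\dot w|^2.$$

*Proof.* Let $g(u)=u-1-\log u\ge0$. On $(0,U]$,
$$c(u-1)^2\le g(u)\le\frac{(u-1)^2}{u},\qquad u\log u\ge u-1+c(u-1)^2.$$
Expanding the product $P_j$ gives
$$g(P_j)-\sum_{i\le j}g(v_i)=P_j-1-\sum_{i\le j}(v_i-1)=O\Big(\sum_{i\le j}(v_i-1)^2\Big).$$
Consequently
$$g(P_j)+(P_j-1)^2\le C\sum_{i\le j}g(v_i).\tag{5}$$
Since $a_e\le\mu_eu_e$, every time interval $B$ satisfies
$$\sum_{r,j}\int_{\ell_{r,j}(\theta)\in B}g(v_j)\,x_r\,d\theta\le\sum_e\int_Ba_eg(u_e)\le C\int_B|\dot w|^2.\tag{6}$$

The links that a particle enters during $[s,t]$, if any, have consecutive indices $j_0,\dots,j_1$. By (4), its contribution to $\int_s^tf\cdot\dot w$ is
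$$\sum_{j=j_0}^{j_1}P_{j-1}(v_j-1)=P_{j_1}-P_{j_0-1}=\sum_{j=j_0}^{j_1}\log v_j+g(P_{j_1})-g(P_{j_0-1}).$$
Integrate against $x_r\,d\theta$ and sum over routes. By (2), the logarithms contribute
$$\sum_e\int_s^ta_e\log u_e=\sum_e\mu_e\int_s^tu_e\log u_e\ge\int_s^t\big(\mu\cdot\dot w+c|\dot w|^2\big).$$
The terms $g(P_{j_1})$ are nonnegative. For $j<j_0$, we have $\ell_{r,j}<s\le\ell_{r,j_0}\le H(\ell_{r,j})$, so $\ell_{r,j}\in I(s)$. Thus (5) and (6) bound the terms $g(P_{j_0-1})$, and we obtain
$$\int_s^t(f-\mu)\cdot\dot w\ge c\int_s^t|\dot w|^2-C\int_{I(s)}|\dot w|^2.\tag{7}$$

Next, (4) gives $(f_{r,j}-a_{r,j})^2\le C(P_{j-1}-1)^2a_{r,j}$. By (5) and (6),
$$\int_s^t|f-a|^2\le C\int_{b(s)}^t|\dot w|^2.$$
Equation 2 gives $|\rho|\le|Az-a|+C|\dot w|$, and the hypothesis gives $|Az-f|\le C\delta$. Therefore
$$\int_s^t|\rho|^2\le C\int_{b(s)}^t|\dot w|^2+C\int_s^t\delta^2.\tag{8}$$
Replace $f$ by $Az$ in (7) using Young's inequality, and combine the result with a small multiple of (8). □

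The next lemma describes overload. For $z\in\Delta$, Brouwer's theorem provides $u^*\in[1,U]^{\text{links}}$ satisfying
$$P^*_{r,j}=\prod_{i\le j}u^*_{e_i},\qquad a_e^*=\sum_{r,j:\,e_j=e}\frac{z_r}{P^*_{r,j-1}},\qquad u_e^*=\max(1,a_e^*/\mu_e).$$
Fix such a solution. Put $\sigma_e=u_e^*-1$ and
$$o_e=\sum_{r,j:\,e_j=e}\frac{z_r}{P^*_{r,j}}=\frac{a_e^*}{u_e^*}.$$
Then $o_e\le\mu_e$, with equality if $\sigma_e>0$.

**Lemma 3.** *If $t_*\le s\le t$ and $|x(\theta)-z|\le\delta$ throughout $[s,t]$, for a fixed $z\in\Delta$ and a number $\delta$, then*
$$\int_s^t|\dot w-\sigma|^2\le C(s+\delta t).$$

*Proof.* Consider a particle sent on $r$ during $[s,t]$, and let $n$ be the index of the last link it enters by time $t$. Then
$$\sum_{j\le n}\log\frac{v_j}{u^*_{e_j}}\le\frac{P_n}{P^*_{r,n}}-1=\sum_{j\le n}\frac{P_{j-1}}{P^*_{r,j}}\big(v_j-u^*_{e_j}\big).$$
Integrate against $x_r\,d\theta$. By (4), the terms with index $(r,j)$ become integrals over the times from $\ell_{r,j}(s)$ to $t$. With $e=e_j$, their integrands are $a_{r,j}\log(u_e/u_e^*)$ on the left and $f_{r,j}(u_e-u_e^*)/P^*_{r,j}$ on the right.

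Replacing $f_{r,j}$ by $z_r$ costs $O(\delta t)$. Both integrands are bounded and $\ell_{r,j}(s)\le Ks$, so extending the integrals to $[s,t]$ costs $O(s)$. Summing gives
$$\sum_e\int_s^ta_e\log\frac{u_e}{u_e^*}\le\sum_eo_e\int_s^t(u_e-u_e^*)+C(s+\delta t).$$

On the left we may replace $a_e$ by $\mu_eu_e$. Where these differ, (2) shows that $a_e$ is the smaller one and that the logarithm is nonpositive.

On the right we may replace $o_e$ by $\mu_e$ at cost $O(s)$. Where these differ, $u_e^*=1$, and the integral equals $w_e(t)-w_e(s)\ge-Cs$.

The lemma now follows from $u\log(u/u^*)-u+u^*\ge(u-u^*)^2/(2U)$. □

### The Warm-Up Phase

**Lemma 4.** *Suppose that $\beta=\kappa/t$ and $\gamma=t$ on $[s_0,s_1)$, where $0<\kappa\le1/K$ and $t_*\le s_0\le\kappa s_1$. Then*
$$\operatorname{dist}(y(s_1),F)^2\le C\kappa^{1/3}+C\Big(\frac{s_0}{\kappa s_1}\Big)^{c\kappa}.$$

*Proof.* By Lemma 1, $|D(t)|\le Ct$. Hence $|x-y|\le C\kappa$ and $|\dot y|\le C\kappa/t$ during the phase.

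Fix $t\in[s_0/\kappa,s_1)$ and put $z=y(t)$. On $[\kappa t,t]$,
$$|x-z|\le C\kappa(1+\log(1/\kappa))\le C\kappa^{2/3}.$$
Lemma 3 and the Cauchy-Schwarz inequality give
$$w(t')=\sigma t'+O(\kappa^{1/3}t)\qquad(\kappa t\le t'\le t).\tag{9}$$
This range contains $I(t)$. Because $\kappa t\ge1$, transit and acknowledgement times can be absorbed into the error.

Let $z^F=\Pi_F[z]$. We claim that
$$D(t)\cdot(z-z^F)\ge t\big(c|\sigma|^2-C\kappa^{1/3}\big).\tag{10}$$

**Case 1:** measured feedback. Write $P_r^*=P^*_{r,|r|}$. By (9), the reported particle departed at time $t/P_r^*+O(\kappa^{1/3}t)$. Hence
$$D_r(t)/t=1-1/P_r^*+O(\kappa^{1/3}).$$
Telescoping along each route gives
$$\sum_rz_r(1-1/P_r^*)=\sum_e(a_e^*-o_e)=\mu\cdot\sigma.$$
Since $1-1/P\le\log P$ and $Az^F\le\mu$, we also have
$$\sum_rz_r^F(1-1/P_r^*)\le\sum_e\mu_e\log(1+\sigma_e).$$
The difference is at least $c|\sigma|^2$, which proves (10).

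**Case 2:** instantaneous feedback. Now $D(t)/t=A^\top\sigma+O(\kappa^{1/3})$. Since $Az\ge a^*$,
$$(Az-Az^F)\cdot\sigma\ge(a^*-\mu)\cdot\sigma=\sum_e\mu_e\sigma_e^2.$$
Again (10) follows.

For every link, $(Az-\mu)_e\le(Az)_e-o_e\le C|\sigma|$. Mixing $z$ with $x^\circ$ therefore gives $\operatorname{dist}(z,F)\le C|\sigma|$.

Put $h=\operatorname{dist}(y,F)^2$. The projection inequality for $x=\Pi_\Delta[y-\beta D]$ gives, at time $t$,
$$\frac t2\,\dot h=(y-z^F)\cdot(x-y)\le(x-z^F)\cdot(x-y)\le-\beta D\cdot(x-z^F).$$
Using $|x(t)-z|\le C\kappa$ and (10), we obtain
$$\dot h\le-\frac{\kappa}{t}\big(ch-C\kappa^{1/3}\big).$$
Integrate from $s_0/\kappa$ to $s_1$, using $h\le C$. □

### The Steady Phase

Now let $\beta$ and $\gamma$ be constant, and put $\Gamma=\beta\gamma=\eta\gamma^2$. Define
$$\psi(y,w)=\min_{x\in\Delta}\Big\{p\cdot x+w\cdot(Ax-\mu)+\frac{|x-y|^2}{2\beta}\Big\},$$
$$\varphi(y)=\min_{x\in F}\Big\{p\cdot x+\frac{|x-y|^2}{2\beta}\Big\}.$$
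Their minimizers are
$$z=\Pi_\Delta[y-\beta(p+A^\top w)],\qquad \bar x=\Pi_F[y-\beta p].$$
In this subsection, $\rho$ is the residual of this $z$. Our potential is
$$V=(\varphi-\psi)+(\varphi-\mathrm{OPT}).$$
Both summands are nonnegative. Along a trajectory, also put
$$Q=|\dot w|^2+|\rho|^2+\frac{|y-\bar x|^2}{\Gamma},\qquad G=|\dot w|^2+\frac{|\dot y|^2}{\beta^2},\qquad J(t)=\int_{I(t)}G.$$

We use two published facts about polyhedra.

- **(Yen 1995.)** For each matrix $B$ there is a constant $L$ such that the projections of any point onto two nonempty sets $\{x:Bx\le b_1\}$ and $\{x:Bx\le b_2\}$ differ by at most $L|b_1-b_2|$.
- **(Robinson 1981.)** Suppose the graph of a set-valued map $S$ is a finite union of convex polyhedra. Then there is a constant $L$ such that, for all sufficiently small $q$, every point of $S(q)$ is within $L|q|$ of $S(0)$.

Observe that $Az\le\mu+\rho$, with equality wherever $w_e>0$. Thus $z$ is the projection of $y-\beta p$ onto $\{x\in\Delta:Ax\le\mu+\rho\}$, with multiplier $\beta w$. Yen's result gives
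$$|z-\bar x|\le C|\rho|.\tag{11}$$

**Lemma 5.** *There are constants $\Gamma_0\ge1$ and $\varepsilon_0\in(0,1)$ with the following property. Let $s\ge t_*$, let the parameters be constant on $[b(s),\infty)$, and assume*
$$\Gamma\ge\Gamma_0,\qquad \beta(1+|w|)\le\varepsilon_0\text{ on }I(s),\qquad \operatorname{dist}(y(s),F)^2\le\varepsilon_0.\tag{12}$$
*Then $V(s)+J(s)\le C/\beta$, and $\beta(1+|w|)\le1$ on $[b(s),\infty)$. Moreover, for all $s\le s'\le t$,*
$$V(t)+c\int_{s'}^t(Q+G)\le V(s')+CJ(s').\tag{13}$$

*Proof.* We first prove (13) under the extra assumption that $\beta(1+|w|)\le\varepsilon$ on $[b(s),t]$, for a small constant $\varepsilon\le1$.

Suppose $\ell_{r,j}(\theta)=t'\in[s',t]$. Lemma 1(c) and nonexpansiveness of the projection give
$$|x(\theta)-z(t')|\le C\int_{I(t')}\big(|\dot y|+\beta|\dot w|\big)\le C\beta\sqrt{|I(t')|\,J(t')}=:\delta(t').$$
In particular, $|x-z|\le\delta$. By Lemma 1(a), all these windows have length at most $C\varepsilon/\beta$. Fubini's theorem therefore gives
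$$\int_{s'}^t\delta^2\le C\varepsilon^2\Big(J(s')+\int_{s'}^tG\Big).$$
By (11),
$$\frac{|\dot y|}{\beta}=\frac{|x-y|}{\Gamma}\le\frac{\delta+C|\rho|+|y-\bar x|}{\Gamma},$$
so $G\le C(Q+\delta^2)$. For small $\varepsilon$, it follows that
$$\int_{s'}^t\delta^2\le C\varepsilon^2\Big(J(s')+\int_{s'}^tQ\Big),\qquad \int_{s'}^tG\le C\Big(J(s')+\int_{s'}^tQ\Big).\tag{14}$$

The functions $\varphi$ and $\psi$ are continuously differentiable, with
$$\nabla\varphi=\frac{y-\bar x}{\beta},\qquad\nabla_y\psi=\frac{y-z}{\beta},\qquad\nabla_w\psi=Az-\mu.$$
Hence
$$\dot V=-(Az-\mu)\cdot\dot w+\frac{(y+z-2\bar x)\cdot(x-y)}{\Gamma}.$$
The last numerator equals
$$|z-\bar x|^2-|y-\bar x|^2+(y+z-2\bar x)\cdot(x-z),$$
which is at most $-\frac12|y-\bar x|^2+C|\rho|^2+\delta^2$.

Integrate and apply Lemma 2. If $\Gamma_0$ is large, the term $C|\rho|^2/\Gamma$ is absorbed, leaving
$$V(t)+c\int_{s'}^tQ\le V(s')+CJ(s')+C\int_{s'}^t\delta^2.$$
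Now (14) gives (13), once $\varepsilon$ is fixed small enough.

It remains to remove the extra assumption. We have $\varphi\le C+\operatorname{dist}(y,F)^2/(2\beta)$, $-\psi\le\mu\cdot w$, and $G\le C$. By (12) and Lemma 1(a),
$$\beta\big(1+V(s)+J(s)\big)\le C\varepsilon_0.$$
Thus $\beta(1+V)\le C\varepsilon_0$ for as long as the extra assumption holds.

For $0<\alpha\le1$, evaluate the expression defining $\psi$ at $\bar x+\alpha(x^\circ-\bar x)$. Strict feasibility and $|y-\bar x|^2/(2\beta)\le V$ give
$$-V\le\psi\le C-c\alpha|w|+2V+C\alpha^2/\beta.$$
Take $\alpha=\sqrt{\beta(1+V)}$, which is at most one for small $\varepsilon_0$. Then $\beta(1+|w|)\le C\alpha\le C\sqrt{\varepsilon_0}$.

Choose $\varepsilon_0<\varepsilon$ so small that this bound is strictly below $\varepsilon$. By continuity, the extra assumption never fails. □

**Lemma 6.** *Under the hypotheses of Lemma 5, put $M=\Gamma\beta^{-5}$. There is an equilibrium $(x^*,w^*)$ such that, for $t\ge s$,*
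$$|y(t)-x^*|^2+|w(t)-w^*|^2+\int_t^\infty|\dot w|^2\le CM\big(V(s)+J(s)\big)e^{-c(t-s)/M}.$$

*Proof.* Let $d=\operatorname{dist}((y,w),Z)$, and let $(\hat x,\hat w)$ be a nearest equilibrium. Evaluating the expression for $\varphi$ at $\hat x$ gives $\varphi-\mathrm{OPT}\le d^2/(2\beta)$. Duality gives $\mathrm{OPT}\le p\cdot z+\hat w\cdot(Az-\mu)$, so
$$\mathrm{OPT}-\psi\le(\hat w-w)\cdot(Az-\mu)\le(\hat w-w)\cdot\rho.$$
Therefore
$$V\le d^2/\beta+d|\rho|.\tag{15}$$

The pair $(z,w)$ is primal-dual optimal for the linear program with costs $p+\xi$ and capacities $\mu+\rho$, where $\xi=(z-y)/\beta$. The map from $(\xi,\rho)$ to the optimal pairs has a graph that is a finite union of polyhedra.

If $|\xi|+|\rho|$ is below a suitable constant, Robinson's result gives $\operatorname{dist}((z,w),Z)\le C(|\xi|+|\rho|)$. Otherwise, we use $\operatorname{dist}((z,w),Z)\le C(1+|w|)\le C/\beta$. In both cases this distance is at most $C(|\xi|+|\rho|)/\beta$. With (11) and (15), we obtain
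$$d\le C\beta^{-2}\big(|y-\bar x|+|\rho|\big),\qquad d^2+V\le CMQ.\tag{16}$$

Let $R(t)=\int_t^\infty(Q+G)$. By (13), $cR(t)\le V(t)+CJ(t)$ for all $t\ge s$. All windows now have length at most $h:=C/\beta\le CM$. Integrating this inequality and using (16), we get
$$\int_t^\infty R\le CM\,R(t)+Ch\,R(t-h)\le C_1M\,R(t-h)\qquad(t\ge s+h),$$
for a constant $C_1$. Since $R$ is nonincreasing, $R(t+2C_1M)\le R(t-h)/2$. Hence
$$R(t)\le C\big(V(s)+J(s)\big)e^{-c(t-s)/M}.$$

Applying Cauchy-Schwarz on intervals of length $M$ gives
$$\int_t^\infty\big(|\dot y|+|\dot w|\big)\le C\sum_{n\ge0}\sqrt{M\,R(t+nM)}.$$
Thus $(y,w)$ converges at the stated rate. By (16), $d^2$ is integrable, so the limit lies in $Z$. □

### Joining the Phases

Every equilibrium satisfies $x^*=\Pi_\Delta[x^*-\beta(p+A^\top w^*)]$ for all $\beta>0$. By Lemma 1(c), for $t\ge t_*$,
$$|x(t)-x^*|\le|y(t)-x^*|+C\beta(t)\sup_{I(t)}|w-w^*|.\tag{17}$$

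**Lemma 7.** *Let $(x^*,w^*)$ be an equilibrium, let $t_*\le s\le\bar t$, and put $\Lambda=1+\log(\bar t/s)$. Suppose that $\beta\le K/t$ and $\gamma\ge t/K$ on $[s,\bar t]$. Suppose also that $\zeta\le1$ bounds both $\int_{I(s)}|\dot w|^2$ and*
$$\sup_{I(s)}\big(|x-x^*|+|y-x^*|+|w-w^*|\big).$$
*Then, throughout $[s,\bar t]$,*
$$|x-x^*|^2+|y-x^*|^2+|w-w^*|^2+\int_s^{\bar t}|\dot w|^2\le C\,\bar t^{\,2}e^{C\Lambda^2}\zeta.$$

*Proof.* Put
$$X(t)=\sup_{[b(s),t]}|x-x^*|,\qquad N(t)=\zeta+\int_s^tX(t')^2\,\frac{dt'}{t'}.$$
Apply Lemma 2 with $z\equiv x^*$ and $\delta=X$. Its left side is at most
$$(\mu-Ax^*)\cdot w(s)=(\mu-Ax^*)\cdot(w(s)-w^*)\le C\zeta.$$
Hence
$$\int_s^t|\dot w|^2\le CtN(t),\qquad \sup_{[b(s),t]}|w-w^*|^2\le Ct^2N(t).$$
By (3), the derivative of $|y-x^*|$ is at most $KX/t$. Thus $|y(t)-x^*|^2\le C\Lambda N(t)$.

Equation 17 now gives $X^2\le C\Lambda N$, so $\dot N\le C\Lambda N/t$. Therefore $N\le e^{C\Lambda^2}\zeta$, and all the claimed bounds follow. □

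*Proof of Theorem 1.* Consider first any warm-up with parameter $\kappa$ that ends at $s_1\ge t_*$. Suppose it is followed by an unending steady phase with $\beta=\kappa/s_1$ and $\Gamma\ge\Gamma_0$. At time $s=Ks_1$, Lemma 1 gives
$$b(s)\ge s_1,\qquad\beta(1+|w|)\le C\kappa\text{ on }I(s),\qquad|y(s)-y(s_1)|\le Cs/\gamma\le C\kappa.\tag{18}$$

In stage $k$ of Algorithm 1, we have $\kappa=1/k$ and $\Gamma=k$. For large $k$, Lemma 4 gives
$$\operatorname{dist}(y(t_k'),F)^2\le Ck^{-1/3}+C\big(ke^{-k^2}\big)^{c/k},$$
which tends to zero. By (18), the conditions (12) therefore hold at $\hat t_k=Kt_k'$ for all large $k$.

Apply Lemma 6 to the trajectory obtained by continuing the $k$th steady phase forever, and call its limit $q_k\in Z$. This trajectory agrees with the actual one until $t_{k+1}$. For large $k$, its value of $M$ is
$$M_k=k^6(t_k')^5\le\sqrt{t_{k+1}}.$$

Call a quantity *negligible* if it is at most $\exp(-c\sqrt{t_{k+1}})$ for all large $k$. This property survives taking square roots and multiplying by fixed powers of $t_{k+1}$. Since $t_{k+1}\ge\exp(12^k)$, the quantities $e^{Ck^4}$, $\hat t_{k+1}$ and $M_{k+1}$ are bounded by such powers.

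By Lemmas 5 and 6, the distance from $(y,w)$ to $q_k$ is negligible on $[t_{k+1}/K^2,t_{k+1}]$. So is the integral of $|\dot w|^2$ over that interval. By (17), Lemma 7 applies on $[t_{k+1},\hat t_{k+1}]$ with negligible $\zeta$ and $\Lambda\le Ck^2$.

Consequently, both $(x,w)$ and $(y,w)$ stay at negligible distance from $q_k$ until $\hat t_{k+1}$. Equation 15 shows that $V(\hat t_{k+1})$ is negligible. Since $|\dot y|/\beta=|x-y|/\Gamma$, so is $J(\hat t_{k+1})$.

Lemma 6 now shows that $(y,w)$ stays at negligible distance from $q_{k+1}$ on $[\hat t_{k+1},t_{k+2}]$. In particular, $|q_{k+1}-q_k|$ is negligible. Thus the $q_k$ converge to some $(x^*,w^*)\in Z$, and $(y,w)$ is at negligible distance from this point throughout stage $k+1$.

For large $k$, every time $t$ in that stage satisfies $t\le t_{k+1}^{13}$. The distance is therefore at most $\exp(-ct^{1/26})$. Equation 17 and $b(t)\ge t/K$ give a bound of the same form for $x$, which proves the theorem. □

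If the parameters may depend on the network, one steady phase is enough.

**Theorem 2.** *For every strictly feasible network there are constants $\kappa_0,\Gamma_0>0$ such that, under either feedback model, $(x,w)$ converges exponentially fast to an equilibrium in each of the following cases.*

*(a) We have $y(0)\in F$, and the agents follow (3) with constant parameters satisfying*
$$\sqrt{\frac{\Gamma_0}{\eta}}\le\gamma\le\frac{\kappa_0}{\eta(1+|w(0)|)}.$$

*(b) The initial strategy is arbitrary. The agents run a warm-up with $\kappa\le\kappa_0$ on $[1,s_1)$, and then keep $\eta\gamma=\kappa/s_1$ and $\eta\gamma^2\ge\Gamma_0$ constant. Here $s_1$ is sufficiently large in terms of the network, $\kappa$ and $|w(0)|$.*

*Proof.* In case (a), $\beta t_*\le C\kappa_0$. Hence $\beta(1+|w|)\le C\kappa_0$ on $[0,t_*]$, and $|y(t_*)-y(0)|\le Ct_*/\gamma\le C\kappa_0$. For small $\kappa_0$, this gives (12) at $s=t_*$.

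In case (b), Lemma 4 with $s_0=t_*$ and (18) give (12) at $s=Ks_1$. In both cases, Lemma 6 and (17) finish the proof. □

## The Failure of Short Predictions

Against ideal dual prices, plain gradient routing can circle an equilibrium (Paganini and Mallada 2009). Queues in series can amplify this motion. The next theorem shows that the order $\gamma\asymp\eta^{-1/2}$ in Condition 1 cannot be lowered in general without losing stability.

**Theorem 3.** *There is a strictly feasible network with three agents and a unique equilibrium that, under instantaneous feedback, is unstable for each of the following rules:*

*(a) plain gradient routing with any common, measurable, locally bounded schedule $\eta(t)\ge0$;*

*(b) GR-PP with any constant parameters satisfying $\eta\gamma^2\le1$.*

*That is, some trajectories starting arbitrarily close to the equilibrium leave a fixed neighborhood of it.*

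*Proof.* Take six links with $\mu=(2,3,6,10,10,10)$ and $\tau=(1,1,1,4,4,2)$, and the following agents.

| Agent | Demand | First route | Second route | Equilibrium rates |
|---|---|---|---|---|
| 1 | 3 | (1, 2, 3) | (3, 4) | 2, 1 |
| 2 | 2 | (2, 3) | (5) | 1, 1 |
| 3 | 3 | (3) | (6) | 2, 1 |

Using only second routes is strictly feasible. The listed rates and $w^*=(1,1,1,0,0,0)$ form an equilibrium. All routes are used, so complementary slackness determines $w^*$. It then forces links 1, 2 and 3 to be saturated, which determines $x^*$.

Start with links 1 and 2 discharging at capacity, and with no queues on links 4, 5 and 6. Fix a bounded neighborhood of the equilibrium in which all route rates and $w_1,w_2,w_3$ are positive. Let $\xi$ be the deviations of the three first-route rates, and put $\omega=w-w^*$. In this neighborhood we have, exactly,
$$\dot\omega_1=\xi_1/2,\qquad\dot\omega_2=\xi_2/3,\qquad\dot\omega_3=(\xi_3-\xi_1)/6.$$
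The differences between first-route and second-route delays are $\chi=(\omega_1+\omega_2,\ \omega_2+\omega_3,\ \omega_3)$. Thus
$$\dot\chi=\tfrac16B\xi,\qquad\dot\xi=-\tfrac\eta2(\chi+\gamma\dot\chi),\qquad B=\begin{bmatrix}3&2&0\\-1&2&1\\-1&0&1\end{bmatrix},$$
where $\gamma=0$ for plain gradient routing.

The characteristic polynomial of $B$ is $\nu^3-6\nu^2+13\nu-6$. It is strictly increasing on the real line, and its real root lies in $(0.62,0.625)$. The three roots have sum and product equal to 6. Hence there is a root $\nu$ with
$$\operatorname{Im}\nu<0,\qquad0<\operatorname{Re}\nu<2.69,\qquad|\nu|^2>9.6.$$
Apply a corresponding left eigenvector to $\chi$, and call the result $q$. Then
$$\ddot q=-\frac{\eta\nu}{12}(q+\gamma\dot q).$$
The real and imaginary parts of the eigenvector are linearly independent. Small perturbations of the initial state can therefore produce any small complex pair $(q(0),\dot q(0))$.

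**Case (a).** Let $W=\operatorname{Im}(\bar q\dot q)$, and start with $W(0)>0$. We have
$$\dot W=\frac{\eta}{12}\,|\operatorname{Im}\nu|\,|q|^2\ge0.$$
Suppose the trajectory stays in the neighborhood, so that $q$ and $\dot q$ are bounded. Since $|q||\dot q|\ge W(0)$, both are also bounded away from zero. Boundedness of $W$ then gives $\int_0^\infty\eta<\infty$. It follows that $\dot q$ converges to a nonzero limit, contradicting the boundedness of $q$.

**Case (b).** Put $k=\eta\nu/12$. The characteristic roots satisfy $s^2+k\gamma s+k=0$. At $\gamma=0$, one has positive real part, because $k$ is not real. A purely imaginary root requires $(\operatorname{Im}k)^2=\gamma^2|k|^2\operatorname{Re}k$, that is,
$$\eta\gamma^2=\frac{12}{\operatorname{Re}\nu}\Big(1-\frac{(\operatorname{Re}\nu)^2}{|\nu|^2}\Big)>\frac{12}{2.69}\Big(1-\frac{2.69^2}{9.6}\Big)>1.$$
By continuity, a root with positive real part persists whenever $\eta\gamma^2\le1$. The corresponding solutions leave the neighborhood. □

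## Conclusion

We proved that gradient learning with policy prediction, under one fixed schedule, reaches an exact Wardrop equilibrium in every strictly feasible FIFO fluid network. The agents need only a common clock and the delays of their own routes. The proof treats the queues as a gradient-following opponent, and shows that FIFO service preserves this behavior after integration over time. We also gave a network in which plain gradient learning and short predictions are unstable.

The guarantees are asymptotic. The warm-up phases are very long, and we give no polynomial bound on the transient or the peak backlog. Our results also do not cover demands exactly at capacity, stochastic packets, or hop-by-hop policies such as those in the experiments of Zhang and Lesser.
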